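# An Analysis of Parallel Tempering for Estimating Weighted Sums: On Fine Ladders, One Replica Determines the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Scott applied parallel tempering to the ladder of Markov chains that estimates Winnow's weighted sums, and evaluated it empirically. We determine the spectral gap of this sampler in terms of a problem about a single replica. We consider a finite state space, arbitrary reversible local samplers, and Metropolis swaps between neighboring levels, all driven by independent clocks. Let $b$ be the total variation, along the ladder, of the log ratio of neighboring distributions. We prove that the ratio of the gap to an explicit one-replica eigenvalue lies between $\exp(-O(b^{1/6}+b))$ and $\exp(b/2)$, with no further dependence on the number of levels, the target, the samplers or the swap rates. So the two agree up to an absolute constant on the standard ladder for Winnow, and up to a factor $1+o(1)$ as $b\to0$. We also show that the exponential loss for large $b$ is unavoidable. Consequences include a bound that does not depend on the number of modes and, for a fixed smooth path of distributions, the exact limiting gap as a function of the swap rate.

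**Keywords:** parallel tempering, spectral gap, Markov chain Monte Carlo, Winnow

## 1. Introduction

Tao and Scott (2004) studied how to estimate Winnow's weighted sum over exponentially many terms with a ladder of Markov chains, one for each of a sequence of learning rates. They asked how widely the ladder may be spaced, and they tested parallel tempering, in which neighboring chains exchange their states. The exchanges made little difference in their experiments, which they attributed to having too few swaps for so many chains.

To predict such outcomes we need to know how the convergence rate depends on the ladder, the local samplers and the swap rates. With levels $0,\dots,r$ on a state space $\Omega$, parallel tempering is a system of $r+1$ interacting replicas on $\Omega^{r+1}$. The published general bounds on its spectral gap $\lambda$ lose factors that grow with the number of levels or the number of modes, so they do not determine even its order of magnitude.

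We show that on a fine ladder the interaction can be removed. Let $\pi_k$ be the distribution at level $k$, let $\mathcal E_k$ be the Dirichlet form of its sampler, and let $s_k$ be the rate of attempted swaps between levels $k$ and $k+1$. Define the *one-replica gap*

$$
\lambda_1=\min_{g_0,\dots,g_r:\,\Omega\to\mathbb R}\ \frac{\sum_k\mathcal E_k(g_k)+\sum_{k<r}s_k\operatorname{Var}_{\pi_k}(g_{k+1}-g_k)}{\sum_k\operatorname{Var}_{\pi_k}(g_k)} . \tag{1}
$$

Our main result (Theorem 7) says that for finite $\Omega$ and reversible samplers,

$$
e^{-C(b^{1/6}+b)}\,\lambda_1\ \le\ \lambda\ \le\ e^{b/2}\,\lambda_1 .
$$

Here $C$ is an absolute constant and $b$ is the *bending* of the ladder, defined in (2). The standard ladder for Winnow has $b\le3$. Any fixed smooth path of distributions, cut into $r$ equal steps, has $b=O(1/r)$. We assume no decomposition into modes, and we do not assume that any individual sampler mixes.

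The result concerns the spectral gap of the version of the algorithm with independent clocks. It does not say that Winnow's chains always mix rapidly, since $\lambda_1$ may be tiny.

Section 2 reviews earlier work, and Section 3 proves the main theorem. Section 4 applies it to simulated tempering, multimodal targets, the choice of swap rate and Winnow. Section 5 shows that the loss $e^{\Theta(b)}$ does occur on coarse ladders. Section 6 lists open questions.

## 2. Related Work

### 2.1. Estimating Weighted Sums in Winnow

Winnow (Littlestone, 1988) learns DNF formulas when it is given one input for each possible term. With learning rate $\alpha>1$, its prediction depends on

$$W=\sum_{P\in\Omega}\alpha^{\varpi(P)},$$

where $\Omega$ is the set of at most $2^n$ terms satisfied by the current example, and $\varpi(P)$ is the number of promotions of $P$ minus the number of demotions. After $m$ updates, $\varpi$ takes values in an interval of length at most $m$.

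Chawla et al. (2004) wrote $W$ as a telescoping product over learning rates in geometric progression with ratio $1+1/m$, and estimated each factor with its own Metropolis chain. Tao and Scott (2004) introduced a parameter $\kappa$ that widens the spacing, showed when some chains can be skipped, and compared several samplers experimentally.

### 2.2. Tempering Methods

Parallel tempering is due to Geyer (1991). Simulated tempering (Marinari and Parisi, 1992) moves a single replica along the ladder, and its ideal form needs the normalizing constants that we wish to estimate. Zheng (2003) showed how to turn a gap bound for parallel tempering into one for simulated tempering.

Madras and Zheng (2003) proved rapid mixing for two bimodal examples. Woodard et al. (2009) gave a general bound from a partition of $\Omega$ into $J$ modes. It contains a factor $B^{J+3}$, where $B\le1$ measures how much of its mass a mode keeps at hotter levels. Lee and Shen (2023) improved this factor to $B^{O(\log r)}$, and gave mode weights for which a loss of this form is necessary. Son (2026) obtained polynomial bounds for multimodal Gibbs measures at low temperature, and Rudzis (2026) obtained bounds from the partition function. Dupuis et al. (2012) studied infinitely fast swapping. Syed et al. (2022) identified the diffusive time scale $r^2$ for reversible swapping under an assumption of efficient local exploration.

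### 2.3. One-Particle Principles

Aldous conjectured that the interchange process on a graph has the same gap as one random walker. Handjani and Jungreis (1996) proved this for trees, and Caputo et al. (2010) proved it in general. Our theorem is an analogue for parallel tempering, where particles have evolving internal states and the acceptance of a swap depends on both particles.

The main step is a form of the inequality of Efron and Stein (1981) in which only some coordinates may be resampled. Inequalities of this kind are used for kinetically constrained models (Martinelli and Toninelli, 2019). As in Bakry et al. (2008), we treat typical and atypical configurations separately. Selecting a replica at the maximum of a walk is the idea behind the cycle lemma of Dvoretzky and Motzkin (1947).

## 3. The Spectral Gap of Parallel Tempering

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

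### 3.1. The Sampler and Its Ladder

Let $\Omega$ be finite with $|\Omega|\ge2$, let $r\ge1$, and let $\pi_0,\dots,\pi_r$ be strictly positive distributions on $\Omega$. We write $\pi_k(f)$ and $\operatorname{Var}_k(f)$ for the mean and variance under $\pi_k$. Level $k$ has a transition matrix $M_k$ that is reversible for $\pi_k$, with Dirichlet form

$$\mathcal E_k(f)=\tfrac12\sum_{z,z'}\pi_k(z)M_k(z,z')\,(f(z)-f(z'))^2 .$$

A configuration is $x=(x_0,\dots,x_r)$, and $x^k$ denotes $x$ with entries $k$ and $k+1$ exchanged. Let $\Pi=\pi_0\times\dots\times\pi_r$. The sampler is given in Table I. Choosing each update at random in proportion to its rate gives a discrete-time chain whose gap is that of Table I divided by $r+1+\sum_ks_k$.

*Table I. Parallel tempering with independent Poisson clocks*

| Clock | Rate | Action |
|---|---|---|
| level $k$ | $1$ | update $x_k$ by one step of $M_k$ |
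| pair $(k,k+1)$ | $s_k\ge0$ | replace $x$ by $x^k$ with probability $\min\{1,\Pi(x^k)/\Pi(x)\}$ |

For functions of $x$, the symbols $\mathbb E$ and $\|\cdot\|$ refer to $\Pi$ and $L^2(\Pi)$. The operator $\mathbb E_k$ averages over $x_k$ alone, and $\nabla_kF=F-\mathbb E_kF$. The Dirichlet form of the sampler is

$$\mathcal E(F)=\sum_k\mathbb E\big[\mathcal E_k(F)\big]+\frac12\sum_{k<r}s_k\sum_x\min\{\Pi(x),\Pi(x^k)\}\,\big(F(x^k)-F(x)\big)^2,$$

where $\mathcal E_k$ acts on the variable $x_k$. The spectral gap is $\lambda=\min_F\mathcal E(F)/\operatorname{Var}(F)$.

For $g=(g_0,\dots,g_r)$, let $Q(g)$ and $V(g)$ be the numerator and denominator in (1). Thus $Q(g)\ge\lambda_1V(g)$ for all $g$. Neither quantity changes when a constant is added to some $g_k$.

Put $\rho_k=\ln(\pi_{k+1}/\pi_k)$ for $0\le k<r$, and $\rho_{-1}=\rho_r=0$. The bending of the ladder is

$$b=\sum_{k=0}^{r}\|\rho_k-\rho_{k-1}\|_\infty . \tag{2}$$

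**LEMMA 1.** *If $\pi_k\propto\pi_0e^{kh}$ and $h$ takes values in an interval of length $\kappa$, then $b\le3\kappa$.*

*Proof.* We have $\rho_k=h-e_k$ with $e_k=\ln\pi_k(e^h)$. The numbers $e_k$ lie in the same interval as $h$, and they are nondecreasing because $\pi_0(e^{th})$ is log-convex in $t$. So each of the two end terms of (2) is at most $\kappa$, and the other terms sum to at most $\kappa$. ∎

**LEMMA 2.** *Let $\sigma^2=b(1+b)$. Then $\|\rho_k\|_\infty\le b/2$ for all $k$, and*

$$\sum_{k<r}|\pi_k(\rho_k)|\le b,\qquad \sum_{k<r}\pi_k(\rho_k^2)\le\sigma^2,\qquad \sum_{k<r}\pi_{k+1}(\rho_k^2)\le\sigma^2 .$$

*Proof.* The sequence $\rho_{-1},\dots,\rho_r$ starts and ends at $0$, which gives the first claim. Let $J_k=\pi_{k+1}(\rho_k)-\pi_k(\rho_k)$. Summing by parts,

$$\sum_{k<r}J_k=\sum_{k=0}^r\pi_k(\rho_{k-1}-\rho_k)\le b .$$

Relative entropy is nonnegative, so $\pi_k(\rho_k)\le0\le\pi_{k+1}(\rho_k)$, and hence $|\pi_k(\rho_k)|\le J_k$. Finally,

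$$J_k=\pi_k\big(\rho_k(e^{\rho_k}-1)\big)=\pi_{k+1}\big(\rho_k(1-e^{-\rho_k})\big),$$

and $|e^t-1|\ge|t|/(1+|t|)$ for all real $t$. This gives the last two bounds. ∎

We will also use the identity

$$\min\{\pi_k(z)\pi_{k+1}(z'),\ \pi_k(z')\pi_{k+1}(z)\}=\pi_k(z)\pi_k(z')\,e^{\min\{\rho_k(z),\rho_k(z')\}}, \tag{3}$$

whose last factor lies in $[e^{-b/2},e^{b/2}]$.

### 3.2. Which Replicas Are Free to Move?

When one replica travels along the ladder, the others keep their order, and those that it passes shift by one level. For $y=(y_0,\dots,y_{r-1})\in\Omega^r$, let $y\oplus_lz$ be the configuration obtained by inserting $z$ at level $l$. Then $\Pi(y\oplus_lz)=\nu_y(l)\,\pi_l(z)$, where

$$\nu_y(l)=\prod_{j<l}\pi_j(y_j)\prod_{j\ge l}\pi_{j+1}(y_j).$$

Let $\mu(y)=\min_l\nu_y(l)$, and note that $\sum_y\mu(y)\le1$. If $y$ is $x$ with entry $k$ deleted, define the *mobility* of that replica by

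$$a_k(x)=\mu(y)/\nu_y(k)\in(0,1].$$

It does not depend on $x_k$. Directly from the definition,

$$
\ln\frac{\nu_y(l)}{\nu_y(k)}=\begin{cases}\ \ \,\sum_{j=l}^{k-1}\rho_j(x_j),&l\le k,\\[2pt]-\sum_{j=k+1}^{l}\rho_{j-1}(x_j),&l>k.\end{cases} \tag{4}
$$

Let $\xi_k=\rho_k(x_k)-\pi_k(\rho_k)$ for $0\le k\le r$. Put $S_k=\sum_{j<k}\xi_j$ for $0\le k\le r+1$, and $S^*=\max_kS_k$. Under $\Pi$ the $\xi_k$ are independent with mean zero. By Lemma 2, $|\xi_k|\le b\le\sigma$ and $\sum_k\mathbb E\xi_k^2\le\sigma^2$.

**LEMMA 3.** *For every $x$ and $k$, $\ \ln a_k(x)\ge-(S^*-S_k)-3b$.*

*Proof.* For $l\le k$, Lemma 2 shows that (4) is at least $S_k-S_l-b$. For $l>k$, replacing each $\rho_{j-1}$ by $\rho_j$ changes (4) by at most $b$ in total, and centering the terms changes it by at most $b$ more. So it is at least $S_{k+1}-S_{l+1}-2b\ge S_k-S^*-3b$. ∎

So the replicas near the maximum of the walk $S$ can move. In a typical configuration with bounded $b$, that includes all of them. But the spectral gap is also sensitive to rare configurations, in which nearly all replicas may be blocked.

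### 3.3. Resampling Only Near the Maximum

For a function $F$ of independent coordinates, let $F_1=\sum_k(\mathbb E[F\mid x_k]-\mathbb EF)$ be its additive part. In the orthogonal decomposition $F=\sum_UF_U$ over sets $U$ of coordinates (Efron and Stein, 1981), we have $\sum_k\|\nabla_kF\|^2=\sum_U|U|\,\|F_U\|^2$. Therefore

$$\sum_k\|\nabla_kF\|^2+\|F_1\|^2\ \ge\ 2\operatorname{Var}(F). \tag{5}$$

The next lemma shows that (5) survives, with nearly the same constant, if we keep only the coordinates near the maximum of $S$.

**LEMMA 4.** *Let $x_0,\dots,x_r$ be independent, and let $\xi_k=\xi_k(x_k)$ have mean zero, with $|\xi_k|\le\sigma$ and $\sum_k\mathbb E\xi_k^2\le\sigma^2$ for some $\sigma>0$. Define $S_k$ and $S^*$ as above. For $0<\eta\le1$ and every $F$ with mean zero,*

$$\sum_k\mathbb E\Big[\mathbf 1\{S^*-S_k\le10\sigma/\eta\}\,(\nabla_kF)^2\Big]+\|F_1\|^2\ \ge\ (2-C\sqrt\eta)\,\|F\|^2 .$$

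*Proof.* Rescale so that $\sigma=\eta$ and $\|F\|=1$. Write $v_k=\mathbb E\xi_k^2$, and put

$$L_k=\max_{l\le k}S_l-S_k,\qquad R_k=\max_{l\ge k}S_l-S_k .$$

Then $L_{k+1}=(L_k-\xi_k)^+$ and $R_k=(R_{k+1}+\xi_k)^+$, and neither $L_k$ nor $R_{k+1}$ depends on $x_k$. Define

$$\chi_k=\mathbf 1\{\max(L_k,R_{k+1})\le9\},\qquad D_k=\mathbb E[\chi_k(\nabla_kF)^2],\qquad D=\sum_kD_k .$$

If $\chi_k=1$ then $S^*-S_k\le10$. So it suffices to prove $D+\|F_1\|^2\ge2-C\sqrt\eta$, and we may assume that $D\le2$.

*Step 1: a test inequality.* Suppose that functions $q_k(x)$ satisfy

$$|q_k|\le C\chi_k|\xi_k|\qquad\text{and}\qquad|\mathbb E_kq_k|\le Cv_k. \tag{6}$$

Expand $F^2=(\mathbb E_kF)^2+2(\mathbb E_kF)\nabla_kF+(\nabla_kF)^2$. Since $\|\xi_k\mathbb E_kF\|\le\sqrt{v_k}$, the three terms give

$$\mathbb E[F^2q_k]\le C\big(v_k+\sqrt{v_kD_k}+\eta D_k\big).$$

Summing over $k$ and using Cauchy's inequality,

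$$\mathbb E\Big[F^2\sum_kq_k\Big]\le C\eta. \tag{7}$$

We apply this to two families whose sums telescope. Fix a nondecreasing, twice continuously differentiable function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $p(t)=\int_{-\infty}^t\Gamma$. Then $p(t)=p(t^+)$, $\ t-1\le p(t)\le t^+$, and $p$ has slope $1$ on $[1,\infty)$.

*Step 2: walks with a high maximum.* Let $G_k=\Gamma(p(R_k)-p(L_k))$ and $q_k=G_k-G_{k+1}$. Writing $L=L_k$ and $R=R_{k+1}$, we have

$$q_k=\Gamma\big(p(R+\xi_k)-p(L)\big)-\Gamma\big(p(R)-p(L-\xi_k)\big).$$

As a function of $\xi_k$, this vanishes at $0$ and has first and second derivatives bounded by an absolute constant. Hence $|q_k|\le C|\xi_k|$ and $|\mathbb E_kq_k|\le Cv_k$.

We check that $q_k=0$ when $\chi_k=0$. There are three cases.

- If $L,R\ge2$, both arguments of $\Gamma$ equal $R-L+\xi_k$.
- If $R>9$ and $L<2$, both arguments exceed $1$.
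- If $L>9$ and $R<2$, both arguments are negative.

So (6) holds. Since $L_0=R_{r+1}=0$ and $R_0=S^*$,

$$\sum_kq_k=G_0-G_{r+1}=\Gamma(p(S^*))\ge\mathbf 1\{S^*\ge2\}.$$

*Step 3: walks with a low minimum.* Let $T$ be the first $k$ with $S_k\le-1$, or $r+1$ if there is none. Now take

$$q_k=\Gamma(3-S^*)\;\mathbf 1\{k<T\}\;\big(\Gamma(-S_k-\xi_k)-\Gamma(-S_k)\big).$$

If $q_k\ne0$ then $S^*-S_k<4$, so $\chi_k=1$. The middle factor does not depend on $x_k$. The first factor changes by at most $C|\xi_k|$ when $\xi_k$ is replaced by $0$. Therefore $q_k$ equals $\xi_k$ times a bounded function of the other coordinates, up to an error of at most $C\xi_k^2$. So (6) holds again, and

$$\sum_kq_k=\Gamma(3-S^*)\,\Gamma(-S_T)\ge\mathbf 1\{S^*\le2,\ \min_kS_k\le-1\}.$$

Let $Z=\max_k|S_k|$. Applying (7) to both families gives

$$\mathbb E\big[F^2\,\mathbf 1\{Z\ge2\}\big]\le C\eta. \tag{8}$$

*Step 4: removing the atypical configurations.* Let $\phi=\Gamma(3-Z)$ and $\tilde F=\phi F$. By (8), $\|F-\tilde F\|\le C\sqrt\eta$.

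Let $\phi_k$ be $\phi$ computed with $\xi_k$ replaced by $0$. If $\chi_k=0$, both the original and the modified walk have range greater than $8$, so $\phi=\phi_k=0$. Thus $0\le\phi_k\le\chi_k$ and $|\phi-\phi_k|\le C\chi_k|\xi_k|$. Since $\nabla_k\tilde F=\phi_k\nabla_kF+\nabla_k((\phi-\phi_k)F)$,

$$\|\nabla_k\tilde F\|\le\sqrt{D_k}+C\|\chi_k\xi_kF\|\le(1+C\eta)\sqrt{D_k}+C\sqrt{v_k}.$$

It follows that $\sum_k\|\nabla_k\tilde F\|^2\le D+C\eta$. Centering and taking the additive part are orthogonal projections, so $\operatorname{Var}(\tilde F)\ge1-C\sqrt\eta$ and $\|\tilde F_1\|^2\le\|F_1\|^2+C\sqrt\eta$. Applying (5) to $\tilde F$ completes the proof. ∎

### 3.4. Following One Replica

Fix $F$ with mean zero. We obtain test functions for (1) by freezing all replicas but one, and also by averaging over the frozen replicas:

$$g^y_k(z)=F(y\oplus_kz),\qquad\bar g=\sum_y\mu(y)\,g^y .$$

By the definition of $a_k$,

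$$\sum_y\mu(y)V(g^y)=\sum_k\mathbb E\big[a_k(\nabla_kF)^2\big],\qquad\bar g_k(z)=\mathbb E[a_kF\mid x_k=z]. \tag{9}$$

The functions $g^y$ alone would lose a factor of $2$, because each swap moves two replicas. Adding $\bar g$ recovers this factor.

**LEMMA 5.** $\ \sum_y\mu(y)Q(g^y)+Q(\bar g)\le2e^{4b}\,\mathcal E(F).$

*Proof.* For the local terms, $\mu(y)\le\nu_y(k)$ gives $\sum_y\mu(y)\mathcal E_k(g_k^y)\le\mathbb E[\mathcal E_k(F)]$. By convexity and $\sum_y\mu(y)\le1$, the same bound holds for $\mathcal E_k(\bar g_k)$.

For the swap terms, fix $k<r$. Write $y=(u,z')$, where $z'=y_k$ and $u$ lists the other entries. The entries of $u$ occupy the levels other than $k$ and $k+1$; let $\Pi'(u)$ be their product probability. The function

$$\Delta_u(z,z')=g^y_{k+1}(z)-g^y_k(z)$$

is the change in $F$ under a swap of $z$ and $z'$, so it is antisymmetric. In the rest of this proof, $z$ and $z'$ are independent with law $\pi_k$, and norms refer to this law.

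Let $\delta_u(z)=\mathbb E_{z'}\Delta_u(z,z')$. Antisymmetry gives $\mathbb E_z\Delta_u(z,z')=-\delta_u(z')$, and hence

$$\mathbb E_{z'}\operatorname{Var}_z\Delta_u=\|\Delta_u\|^2-\|\delta_u\|^2 .$$

In $\nu_y(l)$, the entry $z'$ contributes the factor $\pi_k(z')$ when $l>k$, and $\pi_k(z')e^{\rho_k(z')}$ when $l\le k$. So $\mu(y)/\pi_k(z')$ varies with $z'$ by a factor of at most $e^b$. Taking $l=k+1$ shows that it is at most $\Pi'(u)$. We can therefore write

$$\mu(y)=\theta(u)\,t_u(z')\,\pi_k(z'),\qquad\theta(u)\le\Pi'(u),\qquad e^{-b}\le t_u\le1 .$$

This gives

$$\sum_y\mu(y)\operatorname{Var}_k(g^y_{k+1}-g^y_k)\le\sum_u\theta(u)\big(\|\Delta_u\|^2-\|\delta_u\|^2\big).$$

Next, $\bar g_{k+1}-\bar g_k=\sum_u\theta(u)\,\mathbb E_{z'}[t_u\Delta_u]$, and $0\le1-t_u\le\min(b,1)$. By convexity,

$$\operatorname{Var}_k(\bar g_{k+1}-\bar g_k)\le\sum_u\theta(u)\big(\|\delta_u\|+\min(b,1)\|\Delta_u\|\big)^2\le\sum_u\theta(u)\big(\|\delta_u\|^2+3b\|\Delta_u\|^2\big).$$

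When we add the last two displays, the terms $\|\delta_u\|^2$ cancel, leaving at most $(1+3b)\sum_u\Pi'(u)\|\Delta_u\|^2$. By (3), the $k$th swap term of $\mathcal E(F)$ is at least $\frac12s_ke^{-b/2}\sum_u\Pi'(u)\|\Delta_u\|^2$. The lemma follows because $(1+3b)e^{b/2}\le e^{4b}$. ∎

**LEMMA 6.** *If $b\le1$, then $V(\bar g)\ge\|F_1\|^2-C\sqrt b\,\|F\|^2$.*

*Proof.* Write $F_1=\sum_kf_k(x_k)$ with $\pi_k(f_k)=0$. Let $w_k=1-a_k$ and $H=\sum_kw_kf_k(x_k)$. Since $\operatorname{Var}_k(\bar g_k)\ge2\pi_k(\bar g_kf_k)-\pi_k(f_k^2)$, equation (9) gives

$$V(\bar g)\ge2\,\mathbb E[F(F_1-H)]-\|F_1\|^2\ge\|F_1\|^2-2\|F\|\,\|H\| .$$

We bound $\|H\|$ by a discrete form of the usual estimate for Skorokhod integrals. Recall that $w_k$ does not depend on $x_k$. For $j\ne k$, averaging first over $x_k$ and then over $x_j$ shows that

$$\mathbb E[w_jf_jw_kf_k]=\mathbb E[(\nabla_kw_j)f_j\,(\nabla_jw_k)f_k]\le\tfrac12\|\nabla_kw_j\|^2\|f_j\|^2+\tfrac12\|\nabla_jw_k\|^2\|f_k\|^2 .$$

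Therefore

$$\|H\|^2\le\sum_k\|f_k\|^2\Big(\|w_k\|^2+\sum_{j\ne k}\|\nabla_jw_k\|^2\Big).$$

By Lemma 3, $w_k\le-\ln a_k\le2\max_l|S_l|+3b$. Doob's inequality then gives $\|w_k\|^2\le C\sigma^2$.

By (4), $a_k$ is the exponential of a minimum of sums, one of which is the empty sum. So it is a $1$-Lipschitz function of $\rho_j(x_j)$ for each $j<k$, and of $\rho_{j-1}(x_j)$ for each $j>k$. Lemma 2 now gives $\sum_j\|\nabla_jw_k\|^2\le2\sigma^2$. Since $\sigma^2\le2b$, we get $\|H\|^2\le Cb\|F_1\|^2\le Cb\|F\|^2$. ∎

We can now prove the main theorem.

**THEOREM 7.** *There is an absolute constant $C$ such that, for every finite $\Omega$, every ladder of positive distributions with bending $b$, all reversible samplers $M_k$ and all swap rates $s_k\ge0$, the gap of the sampler in Table I satisfies*

$$e^{-C(b^{1/6}+b)}\,\lambda_1\ \le\ \lambda\ \le\ e^{b/2}\,\lambda_1 .$$

*Proof.* For the upper bound, take $F(x)=\sum_kg_k(x_k)$ and put $d_k=g_{k+1}-g_k$. Then $\operatorname{Var}(F)=V(g)$ and $F(x^k)-F(x)=d_k(x_k)-d_k(x_{k+1})$. By (3), $\mathcal E(F)\le e^{b/2}Q(g)$.

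For the lower bound, let $F$ have mean zero and norm one. Lemma 5, the inequality $Q\ge\lambda_1V$ and (9) give

$$2e^{4b}\,\mathcal E(F)\ \ge\ \lambda_1\Big(\sum_k\mathbb E[a_k(\nabla_kF)^2]+V(\bar g)\Big). \tag{10}$$

If $b=0$, then $a_k=1$ and $V(\bar g)=\|F_1\|^2$, so (5) gives $\mathcal E(F)\ge\lambda_1$.

Suppose that $b>0$, and let $D_\eta$ be the sum over $k$ in the statement of Lemma 4. By Lemma 3, the bracket in (10) is at least

$$e^{-10\sigma/\eta-3b}\,\big(D_\eta+V(\bar g)\big).$$

First take $\eta$ to be a small absolute constant. Since $\|F_1\|\le1$, Lemma 4 gives $D_\eta\ge1/2$. Since $\sigma\le1+b$, we obtain $\mathcal E(F)\ge e^{-C(1+b)}\lambda_1$. This proves the theorem when $b$ exceeds any fixed positive constant.

For small $b$, take $\eta=b^{1/3}$. Then $\sigma/\eta\le\sqrt2\,b^{1/6}$, and Lemmas 4 and 6 give $D_\eta+V(\bar g)\ge2-Cb^{1/6}$. Hence $\mathcal E(F)\ge(1-Cb^{1/6})\lambda_1$, which proves the remaining case. ∎

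## 4. Using the One-Replica Gap

We continue to write $d_k=g_{k+1}-g_k$.

### 4.1. Comparison with Simulated Tempering

Ideal simulated tempering has states $(k,z)$ and stationary probabilities $\pi_k(z)/(r+1)$. It applies $M_k$ at rate $1$, and attempts Metropolis moves between levels $k$ and $k+1$ at rate $s_k$. With $\omega_k=\min(\pi_k,\pi_{k+1})$, its gap is

$$\lambda_{\rm st}=\min_g\frac{\sum_k\mathcal E_k(g_k)+\sum_{k<r}s_k\sum_z\omega_k(z)d_k(z)^2}{\min_{t\in\mathbb R}\sum_k\pi_k((g_k-t)^2)} . \tag{11}$$

**COROLLARY 8.** *We have $\lambda_1\ge\lambda_{\rm st}$, and hence $\lambda\ge e^{-C(b^{1/6}+b)}\lambda_{\rm st}$.*

*Proof.* Given $g$, add constants so that $\pi_k(d_k)=0$ for every $k$. The numerator in (11) is then at most $Q(g)$, and the denominator is at least $V(g)$. ∎

So when $b$ is bounded, not knowing the normalizing constants costs only a constant factor in relaxation time. In one unit of time, parallel tempering makes $r+1$ times as many local updates, and it carries $r+1$ samples.

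### 4.2. Targets with Many Modes

**COROLLARY 9.** *Let $s_k=s>0$ for all $k$, and partition $\Omega$ into any number of sets $A$. Suppose that $M_0$ has gap at least $\gamma>0$, and that the restriction of each $M_k$ to each $A$ has gap at least $\gamma$. Suppose also that $\pi_j(A)\ge B\pi_k(A)$ for all $A$ and all $j\le k$, where $B>0$. Then*

$$\lambda\ge e^{-C(1+b)}\,B\min(\gamma,s)/r^2 .$$

*Proof.* We use a decomposition argument of the kind used for simulated tempering by Ge et al. (2018). Add constants to $g$ so that $\pi_0(g_0)=0$ and $\pi_k(d_k)=0$. Let $\hat g_k$ be the function that equals, on each $A$, the conditional mean of $g_k$ under $\pi_k$. Then

$$N_k:=\pi_k((g_k-\hat g_k)^2)\le\mathcal E_k(g_k)/\gamma,\qquad\pi_0(\hat g_0^2)\le\mathcal E_0(g_0)/\gamma .$$

Since $\pi_j\le e^{b/2}\pi_{j+1}$,

$$\pi_j\big((\hat g_{j+1}-\hat g_j)^2\big)\le3\big(e^{b/2}N_{j+1}+\operatorname{Var}_j(d_j)+N_j\big).$$

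Write $\hat g_k=\hat g_0+\sum_{j<k}(\hat g_{j+1}-\hat g_j)$. Every term is constant on each $A$, so

$$\pi_k(\hat g_k^2)\le\frac{r+1}{B}\Big(\pi_0(\hat g_0^2)+\sum_{j<k}\pi_j\big((\hat g_{j+1}-\hat g_j)^2\big)\Big)\le\frac{Ce^{b/2}\,r\,Q(g)}{B\min(\gamma,s)} .$$

Now sum $\operatorname{Var}_k(g_k)\le N_k+\pi_k(\hat g_k^2)$ over $k$ and apply Theorem 7. ∎

The bottleneck ratio used by Woodard et al. (2009) and by Lee and Shen (2023) is a valid choice of $B$. On ladders of bounded bending, their factors $B^{J+3}$ and $B^{O(\log r)}$ thus become $B$, and the number of modes disappears.

### 4.3. How Often Should We Swap?

Because the constant in Theorem 7 tends to $1$, we can compute limiting gaps exactly. Fix a path of positive distributions $\pi_t$ on $\Omega$, for $t\in[0,1]$, that is twice continuously differentiable in $t$. Fix reversible samplers $M_t$ that are continuous in $t$. Place the levels at $t=k/r$, and give every pair the swap rate $s=s(r)$.

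**COROLLARY 10.** *Suppose that $r\to\infty$ and $s/r^2\to\tau\in[0,\infty]$. If $\tau<\infty$, then*

$$\lambda\ \longrightarrow\ \inf_g\frac{\int_0^1\big(\mathcal E_t(g_t)+\tau\operatorname{Var}_t(\partial_tg_t)\big)\,dt}{\int_0^1\operatorname{Var}_t(g_t)\,dt},$$

*where $g_t$ is continuously differentiable in $t$. For $\tau=0$ this limit is the smallest gap among the $M_t$. If $\tau=\infty$, the limit is $\min_f\int_0^1\mathcal E_t(f)\,dt\big/\int_0^1\operatorname{Var}_t(f)\,dt$, taken over nonconstant $f:\Omega\to\mathbb R$.*

*Proof.* The two end terms of (2) are $O(1/r)$ and the others are $O(1/r^2)$. So $b\to0$, and by Theorem 7 it suffices to find the limit of $\lambda_1$. We have

$$\frac{Q(g)}r=\frac1r\sum_k\mathcal E_k(g_k)+\frac s{r^2}\cdot\frac1r\sum_{k<r}\operatorname{Var}_k(r\,d_k).$$

Evaluating a fixed test function at the points $k/r$ gives the upper bound on $\limsup\lambda_1$. For $\tau=\infty$ we use a test function that is constant in $t$.

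For $\tau=0$, dropping the swap terms shows that $\lambda_1$ is at least the smallest gap among the $M_t$. Test functions concentrated near a minimizing $t$ show that this equals the stated infimum.

For $\tau>0$, take minimizers of (1), normalized by $V(g)=r$ and $\sum_zg_k(z)=0$, and interpolate them linearly in $t$. On functions with zero sum, the forms $\operatorname{Var}_t$ are uniformly positive definite. So the interpolants are bounded in $H^1[0,1]$. Along a subsequence that attains $\liminf\lambda_1$, they converge uniformly and their derivatives converge weakly. The limit has denominator $1$, and it is constant in $t$ if $\tau=\infty$. Weak lower semicontinuity of the derivative term gives the matching lower bound. ∎

Thus, for a fixed path, swapping at any rate $o(r^2)$ per pair gives asymptotically no improvement in the gap over running the chains independently. Tao and Scott attempted at most one swap per sweep, which corresponds to $s\le1/r$. Their paths changed during training, so the corollary does not apply literally, but it is consistent with their explanation of their results.

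### 4.4. Parallel Tempering for Winnow

Return to Section 2.1, after $m\ge1$ updates. Fix $\kappa>0$, and let

$$r=\lceil m\ln\alpha/\kappa\rceil,\qquad h=\varpi\ln\alpha/r,\qquad\pi_k\propto e^{kh}.$$

Then $b\le3\kappa$ by Lemma 1, and $W=|\Omega|\prod_{k<r}\pi_k(e^h)$. Run Table I with any reversible samplers, from any initial configuration. Let $X_k$ be the average of $e^{h(x_k)}$ over the time interval $[T_0,T_0+T]$, and let $\hat W=|\Omega|\prod_{k<r}X_k$.

**COROLLARY 11.** *There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. If $\lambda_1>0$, $\ 0<\epsilon<1$,*

$$T_0\ge C_\kappa\,r\,(n+m\ln\alpha)/\lambda_1\qquad\text{and}\qquad T\ge C_\kappa/(\lambda_1\epsilon^2),$$

*then $|\ln(\hat W/W)|\le\epsilon$ with probability at least $3/4$.*

*Proof.* Every configuration has probability at least $\Pi_{\min}=(2^{-n}\alpha^{-m})^{r+1}$. The variation distance from $\Pi$ at time $T_0$ is at most $e^{-\lambda T_0}\Pi_{\min}^{-1/2}$, which is at most $1/8$ by Theorem 7. So it suffices to bound the failure probability by $1/8$ for a stationary run.

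Let $Y_k=X_k/\pi_k(e^h)$. This is the time average of $e^{\rho_k(x_k)}$, and it has mean $1$. In a stationary reversible process, the average of a function $\Phi$ over time $T$ has variance at most $2\operatorname{Var}(\Phi)/(\lambda T)$. By Lemma 2, $\sum_k\operatorname{Var}_k(e^{\rho_k})\le e^b\sigma^2$. Since $\Pi$ is a product measure, the expectations of both

$$\Big(\sum_k(Y_k-1)\Big)^2\qquad\text{and}\qquad\sum_k(Y_k-1)^2$$

are at most $2e^b\sigma^2/(\lambda T)$. Finally $Y_k\ge e^{-b/2}$, so

$$|\ln(\hat W/W)|\le\Big|\sum_k(Y_k-1)\Big|+e^b\sum_k(Y_k-1)^2 .$$

Markov's inequality and Theorem 7 finish the proof. ∎

For fixed $\alpha$ and $\kappa$ and $s_k=1$, the run makes an expected $O(m/(\lambda_1\epsilon^2))$ updates after burn-in. It needs neither independent samples nor rapid mixing of the individual chains.

## 5. How Coarse Can the Ladder Be?

Increasing $\kappa$ saves chains, but Theorem 7 then allows a loss that is exponential in $\kappa$. We show that such a loss can occur for ladders of the form in Lemma 1, even when neighboring distributions overlap well. The example uses a general base distribution $\pi_0$ and is not produced by a run of Winnow.

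Let $\lambda_{\rm add}$ be the minimum of $\mathcal E(F)/\operatorname{Var}(F)$ over additive functions $F=\sum_kg_k(x_k)$. Including it below shows that the loss does not come from our particular formula for $\lambda_1$.

**THEOREM 12.** *For every sufficiently large $K$, there is a ladder $\pi_k\propto\pi_0e^{kh}$ with bending at most $K$ and with $\sum_z\omega_k(z)\ge1/8$ for all $k$, such that for suitable Metropolis samplers and $s_k=1$,*

$$\lambda\le e^{-cK}\min\{\lambda_1,\ \lambda_{\rm st},\ \lambda_{\rm add}\}.$$

*Proof.* Let $r$ be the largest multiple of $8$ with $3(r+1)\le K$, and let $\varepsilon=e^{-r}$. The state space is a tree. Its root $o$ has height $-1$. For each $j=0,\dots,r$, a path called leg $j$ is attached to $o$, with vertices at heights $0,\dots,j$. We call the last vertex of a leg its *tip*, and all other vertices, including $o$, *light*. Every edge has a light endpoint.

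Let $h$ be the height, and put

$$\pi_k(z)=Z_k^{-1}\,e^{-(h(z)-k)^2/2}\times\begin{cases}1,&z\text{ a tip},\\ \varepsilon,&z\text{ light}.\end{cases}$$

Then $1\le Z_k\le4$, and $b\le3(r+1)\le K$ by Lemma 1. The tip of leg $k$ alone contributes at least $e^{-1/2}/4>1/8$ to $\sum_z\omega_k(z)$. Let $M_k$ be the Metropolis sampler that proposes each neighbor in the tree with probability $1/(r+1)$.

*One replica.* We use the path method of Diaconis and Stroock (1991). Join $(k,z)$ to $(0,o)$ by repeating the following rule: lower the level if it exceeds both $0$ and the height, and otherwise move one step toward $o$.

The path has at most $2r+1$ steps. Along it, the squared difference between height and level never exceeds its initial value plus $1$. So every step has a coefficient of at least $c\varepsilon\pi_k(z)/r$ in the numerator of (11). By Cauchy's inequality, $\pi_k(z)(g_k(z)-g_0(o))^2$ is at most $Cr^2/\varepsilon$ times that numerator. There are $O(r^3)$ pairs $(k,z)$, so

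$$\lambda_1\ge\lambda_{\rm st}\ge c\,\varepsilon\,r^{-5}.$$

The left side of (3) is at least $\omega_k(z)\omega_k(z')$. For an additive $F$, add constants so that $\sum_z\omega_k(z)d_k(z)=0$. The $k$th swap term of $\mathcal E(F)$ is then at least $\frac18\sum_z\omega_k(z)d_k(z)^2$. Hence $\lambda_{\rm add}\ge\lambda_{\rm st}/8$.

*All replicas.* The total height $U=\sum_kh(x_k)$ is concentrated, and a replica that descends a long leg on its own must disturb it. We build a test function that uses this. Let $\bar U=\mathbb EU$ and $U_k=U-h(x_k)$. Define

$$\theta_k=\begin{cases}r/8,&\bar U-U_k>r/4,\\3r/8,&\text{otherwise}.\end{cases}$$

Let $F(x)$ be the number of $k$ such that $x_k$ lies on a leg $j>r/2$ and $h(x_k)>\theta_k$. This function is symmetric in the replicas, so swaps do not change it. A local move of $x_k$ can change it in two ways.

1. The contribution of $x_k$ changes. Since $\theta_k$ does not depend on $x_k$, at one end of the move $x_k$ is light and has height $\theta_k$. In that configuration $|U-\bar U|\ge r/8$.
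2. The contribution of another replica changes. That replica has height at most $3r/8$ on a leg $j>r/2$, so it is light. At one end of the move, two replicas are light.

Let $\mathcal B$ be the set of configurations that have either two light replicas, or one light replica and $|U-\bar U|\ge r/8$. Every move that changes $F$ has an end in $\mathcal B$. Therefore $\mathcal E(F)\le(r+1)^3\,\Pi(\mathcal B)$.

The variables $Y_k=h(x_k)-k$ are independent, and

$$\Pr[Y_k=t]\le2e^{-t^2/2},\qquad\Pr[Y_k=t,\ x_k\text{ light}]\le(r+1)\,\varepsilon\,e^{-t^2/2}.$$

So the probability that two replicas are light is $O(r^4\varepsilon^2)$. If $|U-\bar U|\ge r/8$, then for each $k$, either $|Y_k-\mathbb EY_k|\ge r/16$ or $|U_k-\mathbb EU_k|\ge r/16$. The probability that $x_k$ is light and the first event occurs is at most $Cr\varepsilon e^{-cr}$. The second event is independent of $x_k$, and has probability at most $2e^{-cr}$ by the Chernoff bound for sub-Gaussian variables. Summing over $k$,

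$$\mathcal E(F)\le Cr^7\varepsilon\,(e^{-cr}+\varepsilon).$$

It remains to bound the variance. Let $N$ be the number of replicas at tips of legs $j>r/2$. It is a sum of independent indicators, and the indicator at level $r/2$ has variance at least $c$. We have $F=N$ unless some replica is light, so $\|F-N\|^2=O(r^4\varepsilon)$. Hence $\operatorname{Var}(F)\ge c$ for large $r$.

Thus $\lambda\le Cr^7\varepsilon e^{-cr}$. Comparing this with the one-replica bounds, and using $r=\Theta(K)$, proves the theorem. ∎

## 6. Conclusions and Future Work

For reversible parallel tempering on a finite state space, we showed that the eigenvalue (1), a problem in $(r+1)|\Omega|$ variables, determines the gap of a chain with $|\Omega|^{r+1}$ states. It does so up to a constant factor when the bending is bounded, and asymptotically exactly when the bending tends to zero. For large bending $b$, the worst possible loss is $e^{\Theta(b)}$. For Winnow, this reduces the choice of samplers and swap rates to a one-replica question, and gives a guarantee for estimating the weighted sum from a single run.

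We have not tried to optimize the exponent $1/6$. Our ladders have bounded density ratios, so unbounded energies on continuous spaces need further work. We also do not know whether a similar theorem holds for the nonreversible swap schedules of Syed et al. (2022). Finally, it remains to identify natural classes of training sequences on which Winnow's one-replica gap is at least inverse polynomial.
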